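# Independent UCB Learners Fail in Zero-Sum Games Without a Saddle Point

Claude

*Autonomous unpublished manuscript*

## Abstract

Giving each player its own UCB bandit algorithm is a standard way to search simultaneous-move games. However, little is known about where this procedure converges. The known counterexample has deterministic payoffs, and it leaves open whether randomness restores convergence. In this work, we answer this question for zero-sum matrix games with Gaussian payoff noise. In every game, the average payoff converges to the value almost surely if and only if there is a pure saddle point. Without one, the expected regret is linear, and with positive probability the payoff and both empirical strategies oscillate forever. For almost every game we also prove a zero–one law. Almost surely, the regret is polylogarithmic if there is a saddle point, and is $t^{1-o(1)}$ infinitely often otherwise. The results hold for every positive noise level and all exploration constants.

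## 1 Introduction

The UCB algorithm (Auer et al., 2002) is the usual selection rule in Monte Carlo tree search. When two players move simultaneously, each one commonly runs a separate copy and treats the opponent as part of the environment. This *decoupled* rule performs well in practice (Tak et al., 2014). The same construction appears in preference learning under the name Sparring (Ailon et al., 2014).

However, the guarantees of UCB require stationary rewards, which self-play does not provide. Shafiei et al. (2009) found a biased rock–paper–scissors game in which the two copies synchronize and miss the equilibrium. Bošanský et al. (2016) later reported that random tie-breaking improves convergence in experiments. This leaves three questions:

1. **Role of Randomness:** Does noise, which removes exact synchronization, restore convergence?
2. **Scope of the Failure:** Which games are solved by two UCB learners?
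3. **Typical Behavior:** Is failure a rare event, or does it occur on almost every run?

We find that the obstacle is an asymmetry between winning and losing. A win raises only the index of the arm in use. Repeated losses lower all of a player's indices, and later wins do not undo this. The payoff that a player will settle for is therefore fixed too quickly to adapt to the value of the game.

Our contributions are the following:

1. **Characterization for Every Game:** Almost sure convergence to the value is equivalent to the existence of a saddle point. Otherwise the expected regret is linear, and the payoff can end up near any point between the two pure security levels.
2. **A Zero–One Law:** In almost every game, the regret exponent is almost surely $0$ with a saddle point and almost surely $1$ without one.
3. **Linear Regret on Almost Every Run:** In every $2\times2$ game without a saddle point, sublinear regret has probability zero.

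## 2 Related Works

We discuss works that 1) study decoupled UCB, 2) analyze other learners, or 3) supply our tools.

The closest work is Shafiei et al. (2009), whose deterministic example already shows that the empirical means can equalize away from equilibrium. Zimmert and Seldin (2021) observe nearly linear regret of UCB in experiments with externally shifted rewards. Hansen et al. (2021) show that independent UCB learners correlate their actions in pricing games. We know of no earlier convergence criterion or almost sure lower bound for noisy zero-sum self-play.

Positive results use other algorithms. Lisý et al. (2013) and Kovařík and Lisý (2020) analyze tree search with Hannan-consistent rules. Saha and Gaillard (2022) and Ito et al. (2025) analyze self-play of Tsallis-INF. O'Donoghue et al. (2021), Abe et al. (2026) and Zhang (2026) study algorithms designed for unknown matrix games.

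Tracking the lower envelope of an index policy goes back to Weber (1992). Cycles of geometrically growing length are familiar from fictitious play in non-zero-sum games (Shapley, 1964). Averaging through Poisson's equation is standard in stochastic approximation, and our final contradiction is a form of the classical argument against superefficient estimation.

## 3 Preliminaries

### 3.1 Formulation

Let $A\in\mathbb R^{m\times n}$ with $m,n\ge2$. In round $t$ the players choose a row $I_t$ and a column $J_t$. The row player receives $X_t=A_{I_tJ_t}+\xi_t$, and the column player receives $-X_t$.

We call the $K=m+n$ rows and columns *arms*. Let $N_k(t)$ and $S_k(t)$ be the number of pulls and the total reward of arm $k$ before round $t$. Each player pulls its arm of largest *index*
$$U_k(t)=\frac{S_k(t)}{N_k(t)}+\sqrt{\frac{\kappa\log t}{N_k(t)}}.$$
Unpulled arms have index $+\infty$. The constant $\kappa>0$ may differ between the players.

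Let $v$ be the value of the game, and let
$$v_-=\max_i\min_jA_{ij},\qquad v_+=\min_j\max_iA_{ij}.$$
There is a (pure) *saddle point* exactly when $v_-=v_+$. The average payoff is $V_t=\frac1t\sum_{s\le t}X_s$, and the larger of the two regrets is
$$R_t=\max\Big\{\max_i\sum_{s\le t}(A_{iJ_s}-A_{I_sJ_s}),\ \max_j\sum_{s\le t}(A_{I_sJ_s}-A_{I_sj})\Big\}.$$
By the minimax theorem, $R_t\ge|\sum_{s\le t}A_{I_sJ_s}-tv|$. The duality gap of the empirical strategies is at most $2R_t/t$.

We write $\lesssim$ and $\asymp$ for bounds up to constants independent of time. The letters $c,C$ denote such positive constants.

### 3.2 Assumptions

**Assumption 1.** The $\xi_t$ are independent standard normal variables. Ties are broken by a possibly random rule that does not use the rewards.

**Assumption 2.** The equilibrium is unique. No entry of $A$ equals $v$, except the saddle entry if there is one.

Assumption 1 is in force throughout. Rescaling $A$ and $\kappa$ covers every positive noise variance.

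Assumption 2 is used only where stated. It holds for almost every $A$: by the determinant formulas of Shapley and Snow (1950), its failure forces one of finitely many nonzero polynomials to vanish. It also holds in every $2\times2$ game without a saddle point.

## 4 Theory

### 4.1 General Analysis

For any fixed level $\beta$,
$$N_k(U_k-\beta)=S_k-\beta N_k+\sqrt{\kappa N_k\log t}.\tag{1}$$
A pull adds the reward minus $\beta$ to the first two terms, and the last term never decreases. We call $u_k=N_kU_k$ the *credit* of arm $k$. Since the rewards of the two players cancel,
$$\sum_ku_k(t)=\sum_k\sqrt{\kappa N_k\log t}\lesssim\sqrt{t\log t}.\tag{2}$$

In each round, the growth of $\log t$ raises $U_k$ by $O(1/(t\sqrt{N_k\log t}))$. We call this increase the *drift* of the arm. For a set $\mathcal S$ of at least two arms of one player, let $\sigma_{\mathcal S}$ be the second-largest index in $\mathcal S$. We omit the subscript when $\mathcal S$ contains all of that player's arms.

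**Lemma 1.** In one round, neither $\sigma_{\mathcal S}$ nor $\min_{k\in\mathcal S}U_k$ rises by more than the largest drift in $\mathcal S$.

Thus rewards can lower these quantities but cannot raise them. Optimism still gives each player its pure security level.

**Theorem 1.** In every game, almost surely,
$$v_--O\big(\sqrt{\log t/t}\big)\le V_t\le v_++O\big(\sqrt{\log t/t}\big).$$

### 4.2 Detailed Analysis

#### 4.2.1 Saddle Points

With a saddle point, Theorem 1 gives $V_t\to v$. Generically the strategies converge as well.

**Theorem 2.** Suppose $A$ has a saddle point and satisfies Assumption 2. Almost surely, the saddle point is played in all but $O(\log^7t)$ of the first $t$ rounds. In particular, $R_t=O(\log^7t)$.

#### 4.2.2 Persistent Oscillation

Without a saddle point, the interval in Theorem 1 cannot be shortened.

**Theorem 3.** Let $v_-<a<b<v_+$, and suppose no entry of $A$ lies in $[a,b]$. For every $\varepsilon>0$, with positive probability,
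$$|\liminf V_t-a|\le\varepsilon,\qquad|\limsup V_t-b|\le\varepsilon,$$
and neither player's empirical strategy converges.

Choosing $[a,b]$ to avoid $v$ gives the characterization.

**Corollary 1.** In every game, $V_t\to v$ almost surely if and only if there is a saddle point. If there is none, then $\liminf\mathbb ER_t/t>0$.

#### 4.2.3 Almost Sure Failure

Theorem 3 does not exclude success on most runs. The next result does.

**Theorem 4.** Suppose $A$ has no saddle point and satisfies Assumption 2. For every $\varepsilon>0$,
$$\mathbb P\big(R_t=O(t^{1-\varepsilon})\big)=0.$$
If $A$ is $2\times2$, then also $\mathbb P(R_t=o(t))=0$.

**Corollary 2.** For almost every $A$, almost surely,
$$\limsup_{t\to\infty}\frac{\log(1+R_t)}{\log t}=\begin{cases}0&\text{if }A\text{ has a saddle point},\\1&\text{otherwise}.\end{cases}$$

The proof of Theorem 4 uses three lemmas, all under its hypotheses. Adding a constant to all payoffs does not change play, so we take $v=0$.

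Let $x_k$ be the equilibrium probability of arm $k$, and call $k$ a *support arm* if $x_k>0$. An arm *beats* an opposing arm if its expected reward against it is positive. Since no entry is zero, each player has at least two support arms, and every arm is beaten by some support arm.

**Definition 1.** Fix $\delta\in(0,1/10]$. Round $t$ is *regular* if every arm satisfies
$$|N_k(t)-x_kt|\le t^{1-\delta},\qquad|u_k(t)|\le\sqrt t\log t.$$

**Definition 2.** The *frozen index* of an arm is its index just after its latest pull. A player's *floor* is the smallest frozen index among its support arms. With $\lambda_t$ and $\lambda'_t$ the row and column floors, set
$$Y_t=\theta\lambda_t-(1-\theta)\lambda'_t.$$

**Lemma 2.** Almost surely, if $R_t=O(t^{1-2\delta})$, then all large rounds are regular. For $2\times2$ games, $R_t=o(t)$ suffices.

**Lemma 3.** There are a constant $\theta\in(0,1)$ and events $\mathcal G_T$, indexed by powers of two, with the following properties. Almost surely, if all large rounds are regular, then $\mathcal G_T$ holds for all large $T$. Moreover,
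$$\mathbb E\big[\mathbf 1_{\mathcal G_T}|Y_{2T}-Y_T|\big]=o(T^{-1/2}).$$

**Lemma 4.** For all $\theta$, $\varepsilon>0$ and $T>K$, we have $\mathbb P(|Y_T|\le\varepsilon T^{-1/2})\le\varepsilon$.

Intuitively, the players take turns losing, and their floors fall in a fixed average ratio. The weight $\theta$ cancels these two movements. If play approached equilibrium at a polynomial rate, $Y_T$ would then locate the value more accurately than $T$ noisy observations allow.

## 5 Discussion and Limitation

We treat a single matrix game with Gaussian noise. We do not prove Theorem 4 for discrete payoffs, and we do not analyze deeper search trees.

Beyond $2\times2$ games, Theorem 4 excludes every polynomial rate but not regret such as $t/\log t$. It also omits games whose value is an entry of the matrix, including symmetric rock–paper–scissors. Theorem 3 and Corollary 1 cover those games, with no quantitative bound on the failure probability. All statements are asymptotic and do not contradict good performance at moderate horizons.

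## 6 Conclusion

Noise does not repair decoupled UCB. Two independent learners are guaranteed to find the value of a zero-sum game exactly when pure strategies suffice. In almost every other game, they almost surely incur nearly linear regret infinitely often.

## Impact Statement

This work is theoretical. It identifies a limitation of a search rule that is used in adversarial decision problems.

## Appendix A: Auxiliary Facts

A *switch* is a change of arm. A *run* is a maximal interval in which one player keeps its arm, and a *segment* is one in which both do. Arguments given for the row player apply symmetrically to the column player.

The noise variables seen by one arm, listed in the order of its pulls, are independent standard normals. Every arm is pulled infinitely often. Otherwise its index would diverge, while the most frequently pulled arm has bounded index at its latest pull.

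Arm $k\in\mathcal S$ *returns in $\mathcal S$* when it is pulled and the previous pull from $\mathcal S$ was of another arm. A reward is *low* if it is below $-C_0$, for a sufficiently large constant $C_0$. Every pull is low with conditional probability at least $c$.

Let $T$ be a power of two and $\ell=\log T$. Consider the following conditions on the window $[T/2,3T]$.

- **(N1)** All empirical means have absolute value at most $\max|A_{ij}|+1$. The noise in any $r$ consecutive pulls of an arm sums to $O(\sqrt{r\ell})$.
- **(N2)** For every $\mathcal S$ and $k\in\mathcal S$, any $r$ consecutive returns of $k$ include at least $cr-O(\ell)$ low rewards.

Almost surely both hold for all large $T$, by the strong law, Chernoff bounds and Borel–Cantelli.

**Lemma 5.** Assume (N1) and (N2), and consider a subinterval on which $N_k\le N$. Suppose $\eta$ bounds the oscillation of $U_k$ over its returns in $\mathcal S$, the upward variation of $\sigma_{\mathcal S}$, and the total drift of $k$. Then $k$ returns $O(\ell+N\eta)$ times.

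We also use two standard results.

**Overshoots** (Asmussen, 2003, Section VII.2, applied to ladder heights). Consider a Gaussian random walk with negative mean step, started at height $y>0$. The law of its first position below zero converges as $y\to\infty$, with total variation error $O(e^{-cy})$. The limit has an exponential tail bound and a positive continuous density on $(-\infty,0)$.

**Poisson's equation** (Glynn and Meyn, 1996). Suppose a $\psi$-irreducible kernel $P$ satisfies $PW\le W-1+C\mathbf 1_B$, with $W\ge0$ finite and $B$ petite. Then it has a stationary law $\pi$. For bounded $f$, the equation $h-Ph=f-\pi(f)$ has a solution with $|h|\lesssim1+W$.

## Appendix B: Omitted Proofs

### Lemma 1 Proof

Remove a highest arm from $\mathcal S$, choosing the pulled arm if it belongs to $\mathcal S$. The remaining arms have maximum $\sigma_{\mathcal S}$ and minimum $\min_{\mathcal S}U_k$, and they change only by drift. Their new maximum and minimum bound the two new quantities from above. ∎

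### Lemma 5 Proof

Let $t<t'$ be consecutive returns, and let $e\in(t,t')$ be the first pull of another arm of $\mathcal S$. Then $U_k(e)\le\sigma_{\mathcal S}(e)$, while $\sigma_{\mathcal S}\le U_k$ at every pull of $k$.

Apply the last inequality at $t$, and at the next pull of $k$ before $e$ if there is one. This gives
$$U_k(t')\le\min\{U_k(t),U_k(t+1)\}+\text{(rise of }\sigma_{\mathcal S}\text{ and drift of }k\text{ on }[t,t']).$$
A low reward at $t$ lowers $U_k$ by at least $1/N$, up to drift. Summing shows that there are $O(1+N\eta)$ low returns. Now apply (N2). ∎

### Theorem 1 Proof

Let row $i$ attain $v_-$. By the law of the iterated logarithm, eventually
$$U_i(t)\ge v_-+\tfrac12\sqrt{\kappa\log t/N_i(t)}.\tag{3}$$
From then on, every row has index at least $v_-$ when pulled. Since $|X_t|=O(\sqrt{\log t})$, equation (1) gives
$$N_k(U_k-v_-)\ge-O(\sqrt{\log t})\tag{4}$$
for every row. Summing over rows proves the lower bound. The upper bound is symmetric. ∎

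### Theorem 2 Proof

Let the saddle point be $(1,1)$ and let $v=0$. By (2) and (4), all credits are $O(\sqrt{t\log t})$.

Compare (3) with the index of the most frequently pulled row at its latest pull. This gives $N_1\gtrsim t$, and hence $0\le U_1\lesssim\sqrt{\log t/t}$. Row 1 beats every other column, so its credit bound allows only $o(t)$ rounds against them. Thus $(1,1)$ is played infinitely often. Call a maximal interval of other rounds an *episode*.

*Episodes are short.* Consider the first $r\le\ell^4$ rounds of an episode that follows round $t_0\in[T,2T]$. Let $\beta$ be the index at $t_0$ of the relevant player's saddle arm. By (1) and (N1), that arm's index stays above $\beta-O(\ell/T)$. So every arm pulled in the episode has $N_k(U_k-\beta)\ge-O(\ell)$ from its first pull on.

Each of these quantities is at most $0$ at $t_0$. Over the episode, their increments sum over both players to at most $O(\sqrt{r\ell})$, because rewards cancel. Hence each is $O(\ell+\sqrt{r\ell})$. In any segment the winning arm gains linearly, so segments have length $O(\ell+\sqrt{r\ell})$.

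Let $\mathcal S$ be a player's set of arms with $N_k(t_0)\ge\sqrt T$. Their total drift is $o(1/T)$. Lemmas 1 and 5, with $\eta\lesssim\ell/T$, give $O(\ell)$ returns in $\mathcal S$. For each remaining arm, apply Lemma 5 to the set of all arms, with $N\lesssim\sqrt T$ and $\eta\lesssim\ell^4/T$. This again gives $O(\ell)$ returns.

There are therefore $O(\ell)$ segments. So $r\lesssim\ell(\ell+\sqrt{r\ell})$, and the episode has length $O(\ell^3)$.

*Episodes are few.* After a round at $(1,1)$, the row player switches exactly when $X_t$ is below a predictable threshold, which is at most $o(1)$. The column player switches exactly when $X_t$ exceeds a threshold that is at least $-o(1)$. For large $t$, a double switch is thus conditionally no more likely than a single switch.

Let $H$ count the rounds up to $t$ with exactly one saddle arm, and let $N$ count all rounds not at $(1,1)$. By Lévy's conditional Borel–Cantelli lemma there are $O(1+H)$ episodes. Hence $N\lesssim(1+H)\log^3t$.

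Finally, sum (4) over the non-saddle arms of both players. Rounds between two such arms cancel, and each of the $H$ rounds has negative mean. This gives $H\lesssim\sqrt{(1+N)\log t}$. The two bounds yield $N=O(\log^7t)$. ∎

### Theorem 3 Proof

It suffices to prove the claim with $2\varepsilon$ in place of $\varepsilon$. We may assume that $5\varepsilon<b-a$ and that no entry lies within $3\varepsilon$ of $[a,b]$. Call $a$ the row player's *target* and $-b$ the column player's target.

*Initial state.* Let the first $s$ payoffs be sufficiently close to $b$, for large $s$. Each player then always pulls a least-pulled arm, and ends with all indices equal to $\pm b+o(1)$.

Next let the payoffs be close to $a-1$ until all row indices are at most $a$. This takes $O(s)$ rounds and leaves all row indices at $a-o(1)$. The column indices stay above $-b-o(1)$. By Lemma 1, the second-largest stays below $-b+o(1)$.

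So for arbitrarily large $s_0$, the following state has positive probability at round $s_0$. All counts are at least $cs_0$, and each player's smallest and second-largest indices are within $\varepsilon/4$ of its target.

With positive conditional probability, the future noise of every arm sums to $O(\sqrt{(r'-r)\log r'})$ between its pulls number $r$ and $r'$, for all $r<r'$. We work on this event. Let $\tau$ be the first round at which one of the players violates
$$\sigma\le\text{target}+\varepsilon,\qquad\max_kU_k\ge\text{target}-\varepsilon.\tag{5}$$
We show that $\tau=\infty$ when $s_0$ is large.

*(i) Switches.* At a row switch up to time $\tau$, all row indices are at most $a+2\varepsilon$, so $V\le a+2\varepsilon$. Likewise $V\ge b-2\varepsilon$ at a column switch.

*(ii) No row dominates.* There is a constant $B$ such that, whenever $s\ge s_0$ and $Bs<\tau$, two rows each receive at least $s$ pulls in $[2s,Bs]$.

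Otherwise one row $i$ takes all but $ms$ of these rounds. Apply (1) with $\beta=-b-\varepsilon$. It shows that each column with $A_{ij}>b$ is pulled $O(s)$ times, with a constant independent of $B$. All other columns pay row $i$ less than $a-3\varepsilon$ in mean. For large $B$, row $i$ is then pulled with index below $a-\varepsilon$, contradicting (5).

*(iii) The first bound in (5).* Given $s_r$ with $Bs_r<\tau$, let $\mathcal S_r$ consist of the rows with at least $s_r$ pulls by time $Bs_r$. By (ii), at some $s_{r+1}\in[2s_r,Bs_r]$ a row returns in $\mathcal S_r$ after another one was pulled in that interval. It is then the highest row, so Lemma 1 gives
$$\sigma(s_{r+1})\le\sigma(s_r)+C\sum_{k\in\mathcal S_r}N_k(s_r)^{-1/2}.$$
If $k\in\mathcal S_r$, then $N_k(s_{r'})\ge s_r$ for all $r'>r+\log_2B$. The increments therefore sum to $O(s_0^{-1/2})$. The drift between the last $s_r$ and $\tau$ has the same order. So the first bound holds at $\tau$.

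*(iv) The second bound in (5).* Let $\mu_t$ be the minimum of $a-\varepsilon/4$ and all values of the highest row index on $[s_0,t]$. Considering the latest pull of row $k$ gives $N_k(U_k-\mu_t)\ge-O(\log N_k)$.

Consider a run of column $j$. Let $k$ be any row with $A_{kj}>b$, which exists since $b<v_+$, and let $N$ be its count at the start of the run. By (1) and the noise bound, $\mu$ falls by $O(\log N/N)$ during the run.

If $\mu$ does fall, then $V\le a$ at that time. If the run ends at a time $t'\le\tau$, then $V\ge b-2\varepsilon$ at its end. So some row with $A_{kj}>b$ received at least $ct'$ pulls during the run, and we charge the fall to that row.

The end times of these runs grow geometrically. The counts $N$ at successive charges to one row are therefore bounded below by a geometric sequence starting at $cs_0$. Including one unfinished run, the total fall is $O(\log s_0/s_0)$. So the second bound also holds at $\tau$, and $\tau=\infty$.

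*Conclusion.* By (ii), both players switch infinitely often. Then (i) gives $\liminf V_t\le a+2\varepsilon$ and $\limsup V_t\ge b-2\varepsilon$. The argument for (4), applied to (5), gives $\liminf V_t\ge a-\varepsilon$ and $\limsup V_t\le b+\varepsilon$.

After a column switch at time $t$, (i) forces the row player to keep one arm for $ct$ rounds. A limit of its empirical strategy would thus be pure, which (ii) excludes. ∎

### Lemma 2 Proof

The distance from a point to a fixed nonempty polyhedron is at most a constant times its largest constraint violation (Hoffman, 1952). Uniqueness of the equilibrium thus gives $|N_k(t)-x_kt|\lesssim1+R_t$.

Suppose $R_t=o(t)$. Each support arm is pulled within $o(t)$ rounds of any time $t$, and support indices change by $o(1)$ over such an interval. A player's support indices therefore agree up to $o(1)$. Since $V_t\to0$, they tend to zero.

The total drift of a support arm after time $t$ is $O((t\log t)^{-1/2})$. By Lemma 1, the smallest support index is eventually at least $-t^{-1/2}$. Every pulled arm has at least this index, so all credits are eventually at least $-2\sqrt t$. By (2), all credits are $O(\sqrt{t\log t})$. This proves the first claim.

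In a $2\times2$ game, let $n_{ij}$ count the rounds at $(i,j)$. The signs of $A$ alternate, so the credit bounds show that the four numbers $n_{ij}|A_{ij}|$ agree up to $O(\sqrt t\log t)$. Hence $N_k(t)/t$ converges at rate $O(t^{-1/2}\log t)$, and its limit is $x_k$. ∎

### Lemma 3 Proof

Let $\mathcal G_T$ be the event that regularity, (N1) and (N2) hold throughout $[T/2,3T]$. Stop the process at the first violation. All statements and sums below concern the stopped process. Put
$$\rho=(T\ell)^{-1/2},\quad Q=\ell^2\sqrt T,\quad Q'=QT^{-\delta/2},\quad L=\ell^2,\quad M=\lceil\ell^{1/20}\rceil.$$
Both $Q'$ and $Qe^{-cM}$ remain $o(\rho T)$ after multiplication by any power of $\ell$. We will prove
$$T\,\mathbb E\big[\mathbf 1_{\mathcal G_T}|Y_{2T}-Y_T|\big]\lesssim M^9\rho T=o(\sqrt T).\tag{6}$$

A support arm has $N_k\asymp T$, $|U_k|\lesssim\ell/\sqrt T$, and drift $O(\rho/T)$ per round. It is pulled in any $CT^{1-\delta}$ consecutive rounds.

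**Step 1: There are few runs.** While the row is fixed, each column's credit changes linearly with its number of pulls, up to $O(\sqrt{T\ell})$. By regularity, runs have length $O(\ell\sqrt T)$.

Start from the player's first support pull in the window, and let $\eta$ be the upward variation of $\sigma$. At each return the index has absolute value $O(\eta+\ell/\sqrt T)$. By Lemma 5, an arm starts
$$O\big(\ell+\sqrt N+N(\eta+\ell/\sqrt T)\big)\tag{7}$$
runs while its count lies in $[N/2,N]$.

During a run, $\sigma$ rises by at most the drift of the arm pulled next. These rises total $O(T^{-1/2})$ over runs followed by support arms. A run followed by another arm of count $N$ contributes $O(\ell/\sqrt{TN})$, and the final run contributes $O(\ell/\sqrt T)$. Summing with (7) over dyadic $N\lesssim T^{1-\delta}$ gives
$$\eta\lesssim\frac{\ell}{\sqrt T}\Big(\ell+T^{(1-\delta)/2}\big(\eta+\ell/\sqrt T\big)\Big).$$
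Thus $\eta\lesssim\ell^2/\sqrt T$. By (7) there are $O(Q)$ runs, of which $O(Q')$ use non-support arms.

**Step 2: Overshoots and floors.** The *overshoot* of a run of a support arm is $T$ times the amount by which its index ends below the highest other support index. It is $O(\sqrt\ell)$ by (N1).

Continue a segment hypothetically for $O(\ell\sqrt T)$ rounds. After $r$ pulls of a support arm $k$, the variable $TU_k$ is Gaussian with variance $\asymp r$. Its mean moves in one direction by $\asymp1$ per pull. These densities have a bounded sum over $r\ge1$. Conditionally on the start of the segment, therefore,
$$\mathbb P(TU_k\text{ lands in a given interval of length }\gamma)\lesssim\gamma.\tag{8}$$

The density bound also holds for the height above the highest other support index. Summing over the height from which the last pull is made gives
$$\mathbb P(\text{the segment ends with overshoot}>y)\lesssim e^{-y}.\tag{9}$$

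A floor rises only when the arm attaining it is pulled. It then rises by at most that arm's drift since its previous pull. So the upward variation of $T\lambda$ is $O(\rho T)$.

While the column is fixed, choose a support row $k$ that beats it. Let $G$ be the largest fall of $TU_k$ below its initial value. By (1), $G$ has a uniform conditional exponential tail, and by (N1) it is $O(\ell)$. The highest index is always at least $U_k$, so
$$\text{fall of }T\lambda\ \le\ G+\text{largest overshoot}.\tag{10}$$
A player who keeps its own arm can lower its floor only with the last pull. Hence, on an interval in which one player keeps its arm, both floors fall by $O(\ell/T)$.

**Step 3: The players take turns losing.** Cut $[T,2T]$ into pieces of length at most $T^{1-\delta}$. A *stretch* is a maximal subinterval of a piece in which both players use support arms. There are $O(Q')$ stretches.

Within a stretch, a player's *margin* is $N_k(U_k-\sigma_{\mathcal S})$, where $k$ is its current arm and $\mathcal S$ is its support. Let $F$ be the sum of the two margins.

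By (1), a margin changes by the reward plus $O(\ell/\sqrt T)$. If the result is negative, the player switches, and its new margin lies between zero and a constant times the overshoot. Thus $F$ changes by $O(\ell/\sqrt T)$ per round, plus a positive jump of the order of the overshoot at each switch.

If a switch has overshoot at most $1$, a low reward in the next round produces an overshoot of at least $1$. While $F\le3L$, segments have length $O(L)$, since the loser's margin falls linearly. By (N2), an interval with $F\le3L$ and $r$ switches increases $F$ by at least $cr-O(\ell)$. So $F$ exceeds $3L$ within $O(L)$ switches, unless the stretch ends first, and afterwards stays above $2L$.

From then on, a *checkpoint* is the first round after a switch at which both margins are at least $L/2$. A *phase* lasts from one checkpoint to the next. It is *interrupted* if the stretch ends or the process stops first.

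After a row switch the row margin is $O(\sqrt\ell)$. Since $F\ge2L$, the column player cannot switch before the next checkpoint. At that checkpoint the row margin has just climbed to $L/2$ within one segment, so by (N1) the current row beats the current column. The column margin is at least $F/2$.

It follows that only the losing player switches in a phase, and that the losers alternate. The first switch comes after $\asymp F$ rounds, where $F$ is evaluated at the checkpoint. Since $F\lesssim\ell\sqrt T$ and only $O(Q')$ phases are interrupted,
$$\sum_{\text{phases}}F\lesssim T.\tag{11}$$

The rounds outside completed phases split into $O(LQ')$ intervals, in each of which one player keeps its arm. By Step 2, they contribute $O(\rho T)$ to (6).

**Step 4: A limiting chain.** Let $T'$ be the first round of the current stretch. The *position* of a support arm is $T'$ times its frozen index.

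The *state* $Z$ at a checkpoint consists of the current pair $(i,j)$ and the positions of the idle support arms. We translate each player's positions so that the lowest is zero. Let $s_{\rm row}$ and $s_{\rm col}$ be the largest positions, and let $s(Z)$ be their maximum.

We define a kernel $P$ on states, described here for $A_{ij}<0$. Each support row $k$ has an independent random walk $W^k$ with steps $\mathcal N(A_{kj},1)/x_k$. Idle rows start at their positions. Row $i$ starts below $s_{\rm row}$ with the limiting overshoot law. We repeatedly advance the highest walk.

Let $\Lambda=\max_k\inf W^k$, attained at row $i'$, with ties broken by label. Row $i'$ beats $j$ and eventually stays highest forever. Every other row stops at its first value at most $\Lambda$. These stopping positions and the pair $(i',j)$ give the next state. Let $D$ be the fall of the lowest row position.

For $k\ne i'$, the level $\Lambda$ equals $\max_{l\ne k}\inf W^l$, which is independent of $W^k$. As in (9), the largest overshoot $O$ below $\Lambda$, among row $i$ and the rows that move, has a uniform exponential tail. So does $(-\Lambda)_+$, because some row beats $j$. We have
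$$D\le(-\Lambda)_++O,\qquad s'_{\rm row}\le\max\{\Lambda,O\},\qquad\Lambda\le s_{\rm row}.\tag{12}$$

Moreover, $\Lambda\le s_{\rm row}-1$ with probability at least $c$. Since the losers alternate, the function $\Phi=s_{\rm row}^2+s_{\rm col}^2$ satisfies $P^2\Phi\le\Phi-cs+C$. Hence $W=\Phi+P\Phi$ satisfies
$$PW\le W-cs+C,\qquad W\lesssim1+s^2.$$

Every set $\{s\le s_0\}$ is petite. To see this, choose any support row $i'$ that beats $j$. Require that $\inf W^{i'}\in(-2,0)$, that row $i$ starts in $[-3,-2]$, and that the first step of every other row lands in $[-3,-2]$. On this event the next row is $i'$, and the stopping positions have joint density bounded below on that cube.

We can therefore steer the chain along any path of the graph that points from each support arm to the support arms beating it, refreshing positions at each step. This graph has a unique closed class. Indeed, each closed class contains a row and a column, and every row is joined to every column in one direction. So all states in $\{s\le s_0\}$ share a minorizing measure within a bounded number of steps. The chain is also $\psi$-irreducible.

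Both players have positive stationary mean fall. Set $g=\theta D$ when the row player loses and $g=-(1-\theta)D$ otherwise. Choose $\theta\in(0,1)$ so that $g$ has stationary mean zero. This choice depends only on $A$. Poisson's equation gives a function $h$ with
$$\mathbb E[g+h(Z')\mid Z]=h(Z),\qquad|h|\lesssim1+s^2.\tag{13}$$

**Step 5: Most phases are good.** For each phase put
$$d=C\rho\,(F+\text{longest current idle time of a support arm}),$$
evaluated at its checkpoint, with $C$ large. We use three labels, all determined at the checkpoint.

- A phase is *stale* if it is among the first $M^2$ of its stretch, or if some support arm was not pulled in the preceding $M^2$ phases.
- It is *tame* if it is not stale, $s(Z)\le M$ and $d\le1$.
- It is *good* if it is tame and any two idle positions of the same player differ by more than $d$.

*Stale phases.* During an idle period of a support arm $k$, its depth $T(\sigma_{\mathcal S}-U_k)$ starts at no more than its overshoot. The depth rises only by drift and is nonnegative within stretches.

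In a phase lost by the owner of $k$, the $K$ rewards after the first switch are all below $-4$ with probability at least $c$. Unless the phase is interrupted, this lowers the depth by at least $1$, up to drift. The number of phases in the idle period is therefore at most a constant times
$$\text{overshoot}+\rho\cdot\text{duration}+\text{number of stretches met}+G',$$
where $G'$ has a uniform conditional exponential tail. There are $O(Q)$ idle periods. Summing the excess over $M^2$ and using (9), we find $O(\rho T)$ stale phases in expectation.

*Phases that are not tame.* By (11),
$$\sum_{\text{non-stale phases}}d\lesssim M^2\rho T.\tag{14}$$
If a non-stale phase has $d\le1$ and $s(Z)>M$, then an overshoot above $M/4$ occurred in the preceding $M^2$ phases. By (9) and (14), the expected number of phases that are not tame is $O(M^2\rho T)$.

*Structure of a tame phase.* Suppose the row player loses, and measure heights $T'U_k$ from its initial floor. No row is pulled from below $-O(\ell)$, so each losing row is pulled $O(F)$ times. Each winning row reaches margin $L/2$ within $O(L+\rho\cdot\text{duration})$ pulls. The phase thus lasts $O(F)$ rounds. In particular, $d$ bounds the difference between $T'U_k$ and the position of $k$ throughout the phase.

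Except with probability $O(e^{-cM})$, every run after the first starts in the band $[-M,M+2]$. Once a row enters this band, it follows a Gaussian walk with nonzero mean step, up to an error $O(1)$. It is pulled from the band more than $M^2$ times with probability $O(e^{-cM})$. So a tame phase has at most $M^3$ switches, except with probability $O(e^{-cM})$.

*Tame phases that are not good.* Apart from $O(M^4\rho T)$ phases in expectation, the preceding $M^2$ phases are all tame and have at most $M^3$ switches each. Since $M^5\sqrt\ell=o(L)$, the value of $F$ varies by at most a factor of two across them. Hence $d\lesssim M^2\rho F$, with $F$ evaluated at any of their checkpoints.

If two idle positions are within $d$, the later one was created in one of these earlier phases, by a pull landing within $O(M^2\rho F)$ of the other. By (8), a given phase produces such a landing in its first $M^3+1$ segments with conditional probability $O(M^5\rho F)$. It can affect only the next $M^2$ phases. By (11),
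$$\mathbb E\,\#\{\text{phases that are not good}\}\lesssim M^7\rho T.\tag{15}$$

**Step 6: Coupling and summation.** Consider a good phase lost by the row player. Wait until the current row first falls below $s_{\rm row}+2M$. As in (9), it is then above $s_{\rm row}+M$, except with probability $O(e^{-cM})$. Starting the ideal walks of Step 4 from this configuration changes the law of $(g,Z')$ by $O(e^{-cM})$ in total variation.

Couple the next $M^2$ real and ideal steps one at a time. While all positions are more than $d$ apart, the highest index and the highest position belong to the same row. The new real position is Gaussian, with mean and variance within $O(d+T^{-\delta})$ of the ideal ones. It lands within $d$ of another position with probability $O(d)$. So the coupling fails with probability $O(M^2(d+T^{-\delta}))$, apart from interruption.

Except with probability $O(e^{-cM})$, the ideal walks have the following properties:

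- No winning walk falls below $-M$.
- Every losing walk falls below $-M$ within $M^2/K$ steps.
- Every winning walk stays above $4M$ from step $M^2/K$ on.

After $M^2$ steps one winning row is then at least $3M$ above the rest. In the real process it keeps the lead until the next checkpoint, except with probability $O(e^{-cM})$.

For a completed phase, let $\bar g$ be $-T'$ times the change of $Y$, clipped to $[-M,M]$. Put $\bar h=h\mathbf 1_{\{s\le M\}}$ and
$$\Delta=\bar g+\bar h(Z')-\bar h(Z).$$
For an interrupted phase put $\Delta=0$. In all cases $|\Delta|\lesssim M^2$. For a good phase, the coupling, (12) and (13) give
$$|\mathbb E[\Delta\mid\text{past}]|\lesssim M^2\Big(M^2(d+T^{-\delta})+e^{-cM}+\mathbb P(\text{interrupted}\mid\text{past})\Big).$$

Now sum $(T/T')\Delta$ over all phases. By (14) and (15), the absolute conditional means have expected sum $O(M^9\rho T)$. The martingale part has expected absolute value $O(M^2\sqrt Q)$.

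The terms in $\bar h$ telescope within each stretch, leaving $O(M^2Q')$. By (9), (10) and the bound on the upward variation of the floors, undoing the clipping costs $O(\rho T+Qe^{-cM})$ in expectation. Adding the rounds handled in Step 3 proves (6). ∎

### Lemma 4 Proof

Fix the tie-breaking randomness, and add a constant $z$ to $\xi_1,\dots,\xi_{T-1}$. By induction on time, every finite row index increases by $z$, every finite column index decreases by $z$, and no action changes. Hence $Y_T$ increases by $z$.

It follows that $Y_T$ is the average $\bar\xi$ of these noise variables plus a function of the residuals $\xi_t-\bar\xi$. The residuals are independent of $\bar\xi\sim\mathcal N(0,1/(T-1))$. So the density of $Y_T$ is at most $\sqrt{T/(2\pi)}$. ∎

### Theorem 4 Proof

Fix $\delta$, and let $\mathcal B_s$ be the event that $\mathcal G_T$ holds for all powers of two $T\ge s$. On $\mathcal B_s$, regularity gives $Y_T\to0$. Summing Lemma 3 over $T,2T,4T,\dots$ yields
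$$\mathbb E\big[\mathbf 1_{\mathcal B_s}|Y_T|\big]=o(T^{-1/2}).$$
By Markov's inequality and Lemma 4, $\mathbb P(\mathcal B_s)\le\varepsilon+o(1)$ for every $\varepsilon>0$. Hence $\mathbb P(\mathcal B_s)=0$.

Taking a union over $s$, the event that all large rounds are regular has probability zero. Lemma 2 now gives both claims. ∎
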